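# Near-optimal projection dimension for counting communities in large networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Qi, Zhu and Wang analyze a network through $Z=AX$, where $A$ is the adjacency matrix and $X$ is an $N\times d$ Gaussian matrix. They select the number $K$ of communities by an eigenvalue ratio, which requires $d>K$. We ask how small $d$ can be for an arbitrary rule that sees only $Z$. We consider block models with at most $L$ communities of comparable sizes, a well-conditioned connectivity matrix, and edge density $N^{-\gamma}$. Here $L$ is fixed, and $1/(m+1)\le\gamma<1/m$ for an integer $m\ge2$. We determine, to within two, the least $d$ that permits consistent estimation of $K$. It lies between $L-1$ and $L+1$ when $m=2$. When $m\ge3$, it is asymptotic to $(m!L)^{1/(m-1)}$ for large $L$. For networks with nearly equal degrees, we also find the exact threshold for consistency at almost every parameter. The lower bounds rest on a Gaussian approximation in total variation for the projected adjacency matrix.

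**Keywords and phrases:** Harmonic polynomial, Lower bound, Number of communities, Random projection, Stochastic block model.

## 1. INTRODUCTION

Most community detection methods take the number of communities $K$ as an input. When the whole network is available, this number can be estimated by sequential tests [7] or by spectral methods [14]. A large network, however, is often compressed before it is analyzed. Random projections have been used to accelerate spectral clustering [18], and community detection from aggregated relational data has been studied recently [10]. It is natural to ask how much compression the number $K$ can survive.

Qi, Zhu and Wang [16] use a particularly simple compression. They multiply the adjacency matrix by an $N\times d$ Gaussian matrix $X$ and work only with $Z=AX$. For a stochastic block model (SBM) of density $\theta$, their clustering guarantee asks for $d\gg\log N/\theta^2$. To choose $K$, they maximize the ratio of consecutive eigenvalues of $Z^\top Z$, and they support this criterion by simulations. Its output is at most $d-1$. Since $K$ is the rank of the probability matrix, one might expect every method to need about $K$ projections.

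We show that this is true only when $\theta=O(N^{-1/3})$. Let $\theta\ge N^{-1/2+c}$, which is essentially the range covered by [16] when $d=O(N)$. Suppose that $N\theta^m\to\infty$ and $N\theta^{m+1}=O(1)$ for an integer $m\ge3$. Under conditions (C1) and (C2) below, the largest number of communities that can be counted from a fixed number $d$ of projections is
$$\{1+O(1/d)\}\,d^{m-1}/m!.$$
For example, ten projections can count up to twenty communities if and only if $N\theta^3\to\infty$. The estimator allows bounded degree heterogeneity. The lower bound holds even when there are no edges between communities. To our knowledge, no earlier work gives a lower bound for this problem, or a consistent rule with $d<K$.

Several ideas come from the literature on mixtures. Moment matching is a standard route to lower bounds [17]. The principle that a Jacobian rank decides how many moments are needed at low signal strength is developed in [4]. Moment varieties of Gaussian mixtures are studied in [1, 3], and order estimation for separated mixtures is studied in [11]. These works do not cover $Z$, whose rows are dependent and are discrete given $X$. Our main technical step is to show that this fine structure does not help. It adapts the Fourier method used to count graphs with given degrees [5, 13, 15], together with the doubling argument of Hyers [12].

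Section 2 presents the estimator and the theoretical results. Section 3 evaluates the bounds, and Section 4 concludes. The proofs are in the Appendix.

## 2. METHODOLOGY

### 2.1 The harmonic moment method

Let $A=(a_{ij})$ be a symmetric $N\times N$ matrix with zero diagonal. Its entries above the diagonal are independent Bernoulli variables with means $p_{ij}=\psi_i\psi_jb_{C_iC_j}$. Here $C_i\in\{1,\dots,K\}$ is the label of node $i$, the matrix $B=(b_{kl})$ is symmetric, and $\psi_i$ is a degree parameter. The SBM is the case $\psi_i\equiv1$. Let $N_k$ be the size of community $k$, and fix a density sequence $\theta=\theta_N\in(0,1]$.

We call a sequence of models *admissible* if $K$ is fixed and the following conditions hold for some $c_0>0$ and all large $N$.

**(C1)** (Sizes and Degrees) $N_k\ge c_0N$ for all $k$, and $c_0\le\psi_i\le1/c_0$ for all $i$.

**(C2)** (Connectivity) $\max_{k,l}b_{kl}\le\theta/c_0$, and the least singular value of $B$ is at least $c_0\theta$.

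For fixed $K$, conditions (A1) and (A2) of [16] imply these conditions.

Let $X\in\mathbb R^{N\times d}$ be independent of $A$, with independent $N(0,I_d)$ rows $x_j$. As in both procedures of [16], a rule sees only $Z=AX$. If $X$ were also known exactly, one column of $Z$ would almost surely determine $A$. We say that *$d$ projections count up to $L$* if some rule satisfies $P(\widehat K=K)\to1$ along every admissible sequence with $K\le L$. The rule may depend on $\theta$ and $L$. The integers $d$, $L$ and $m$ are fixed as $N\to\infty$.

To motivate the method, write $Y_i=Z_i/\sqrt{N\theta}$ for the normalized rows, and set
$$\mu_k=\frac1{\theta\sqrt N}\sum_jb_{kC_j}\psi_jx_j,\qquad \sigma_i^2=\frac1{N\theta}\sum_{j\ne i}p_{ij}(1-p_{ij}).$$
The vector $Y_i$ resembles $\sqrt\theta\,\psi_i\mu_{C_i}+\sigma_ig$, where $g\sim N(0,I_d)$. The centers are much closer together than the noise level, and the $\sigma_i$ are unknown. However, if $h$ is a homogeneous harmonic polynomial of degree $m$, the mean value property gives
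$$E_g\,h(\sqrt\theta\,\psi_i\mu_k+\sigma_ig)=\theta^{m/2}\psi_i^m\,h(\mu_k).\tag{1}$$
Thus the variances disappear, and each community contributes one term to the average of $h(Y_i)$.

Let $h=(h_1,\dots,h_M)$ be a basis of these polynomials, where $M=\binom{d+m-1}{m}-\binom{d+m-3}{m-2}$. Define
$$\mathcal S_k=\{h(\xi_1)+\dots+h(\xi_k):\ \xi_1,\dots,\xi_k\in\mathbb R^d\}.$$

> **Algorithm 1** Harmonic Moment Estimator
>
> **Input:** Projected matrix $Z$, degree $m$, upper bound $L$.
>
> 1. Compute $\widehat\theta=\|Z\|_F^2/(N^2d)$.
> 2. Compute $\widehat T=N^{-1}\sum_ih\{Z_i/(\widehat\theta\sqrt N)\}$.
> 3. Find the least $k\in\{1,\dots,L\}$ with $\operatorname{dist}(\widehat T,\mathcal S_k)\le(N\widehat\theta^m)^{-1/4}$.
>
> **Output:** This value of $k$, or $L$ if there is none or if $Z=0$.

The first two steps take $O(N)$ operations. The last is a problem whose size does not depend on $N$.

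### 2.2 Gaussian approximation

The first proposition justifies the approximation above for polynomial statistics.

**Proposition 2.1.** *Consider an admissible sequence with $N\theta^2\ge1$. For every fixed polynomial $f$,*
$$\frac1N\sum_if(Y_i)=\frac1N\sum_iE_g\,f(\sqrt\theta\,\psi_i\mu_{C_i}+\sigma_ig)+O_P(N^{-1/2}).$$

A lower bound must cover all statistics, including those that read $Z$ to infinite precision. This is a real concern: for instance, the columns of $Z$ are exactly orthogonal to the kernel of $A$. Recall that two sequences of laws are *mutually contiguous* if the same sequences of events have vanishing probability under both.

**Proposition 2.2.** *Fix $d$ and $c>0$. Let $A$ be the adjacency matrix of the Erdős–Rényi graph $G(n,p)$, where $n^{-1/2+c}\le p\le n^{-c}$. Then the law of $AX/\sqrt{np(1-p)}$ is mutually contiguous with the law of the matrix with rows $\sqrt p\,g_0+g_i$, where $g_0,\dots,g_n$ are independent $N(0,I_d)$ vectors.*

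By Proposition 2.2, a consistent rule for disjoint unions of Erdős–Rényi graphs is also consistent for certain Gaussian mixtures. This is the source of our lower bounds.

### 2.3 The minimal projection dimension

Three integers govern the results. The first is explicit. For $d\ge3$, let
$$r_H(d,2)=d-1,\qquad r_H(d,m)=\lceil M/d\rceil\quad(m\ge3).$$

**Theorem 2.1.** (Consistency) *Suppose that $d\ge3$, $m\ge2$, $N\theta^m\to\infty$ and $L\le r_H(d,m)$. Then Algorithm 1 is consistent along every admissible sequence with $K\le L$.*

The second integer comes from spherical Gaussian mixtures. For a multi-index $\alpha$, put
$$G_\alpha(\mu,v)=\partial_s^\alpha\exp(s\cdot\mu+v|s|^2/2)\big|_{s=0}.$$
For positive weights $\pi_k$ summing to one, $v_k\in\mathbb R$ and $\mu_k\in\mathbb R^d$, define
$$\Phi_K(\pi,v,\mu)=\Big(\sum_{k=1}^K\pi_kG_\alpha(\mu_k,v_k)\Big)_{1\le|\alpha|\le m}.$$
Let $r_G(d,m)$ be the least $K$ for which the derivative of $\Phi_K$ is surjective at some point.

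An admissible SBM sequence has *profile* $(\pi,v)$ if $N_k/N\to\pi_k$ and $(\sigma_i^2-1)/\theta\to v_k$ for $C_i=k$. When $\theta\to0$, all nodes of such a network have nearly the same expected degree. A rule is *consistent at a profile* if it is consistent along every admissible SBM sequence with that profile. "Almost every" refers to Lebesgue measure.

**Theorem 2.2.** (Exact Threshold) *Let $d\ge1$ and $m\ge2$.*

*(a) If $N\theta^m\to\infty$, some rule is consistent at almost every profile with $K\le r_G(d,m)$.*

*(b) Suppose that $\theta\ge N^{-1/2+c}$ for some $c>0$, that $N\theta^{m+1}=O(1)$, and that $K\ge r_G(d,m)$. Then no rule is consistent both at almost every profile with $K$ communities and at almost every profile with $K+1$ communities. This remains true if consistency is required only for diagonal $B$.*

For $d=1$, the image of $\Phi_K$ has dimension $\min(m,3K-1)$ by [3, Theorem 1]. Hence $r_G(1,m)=\lceil(m+1)/3\rceil$. If $\theta=N^{-\gamma}$ with $0<\gamma<1/2$, a single projection therefore counts up to $L\ge2$ at almost every profile exactly when $\gamma<1/(3L-3)$.

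The third integer is the generic Waring rank $r_W(d,m)$. It is the least $K$ such that no nonzero polynomial of degree at most $m$ vanishes, together with its gradient, at $K$ general points of $\mathbb R^d$. The Alexander–Hirschowitz theorem [2, 8] states that
$$r_W(d,m)=\Big\lceil\binom{d+m}{m}\Big/(d+1)\Big\rceil,$$
with the following exceptions: $r_W(d,2)=d+1$, and the value is larger by one for $(d,m)=(2,4),(3,4),(4,4),(4,3)$. We show in Appendix A.5 that
$$\binom{d+m}{m}\Big/(d+2)\ \le\ r_G(d,m)\ \le\ r_W(d,m)\ \le\ r_H(d+2,m).\tag{2}$$
This leads to our main result, which involves no exceptional set of parameters.

**Theorem 2.3.** (Minimal Dimension) *Let $L\ge2$, and let $\theta\ge N^{-1/2+c}$ for some $c>0$.*

*(a) Suppose that $m\ge2$, $N\theta^m\to\infty$ and $N\theta^{m+1}=O(1)$. Let $d_0=\min\{d\ge1:r_W(d,m)\ge L\}$. The least number $d^*$ of projections that count up to $L$ satisfies*
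$$d_0\le d^*\le d_0+2.$$

*(b) Suppose that $d,m\ge3$ and $r_W(d,m-1)<L\le r_H(d,m)$. Then $d$ projections count up to $L$ if and only if $N\theta^m\to\infty$.*

For $m=2$ we have $d_0=L-1$, so no rule can improve on the restriction $d>L$ by more than two. For $m\ge3$ we have $d^*\sim(m!L)^{1/(m-1)}$ as $L\to\infty$.

Counting in these dimensions does not go through clustering. In the models used for Theorem 2.2(b), with independent random labels and any fixed $d$, no rule labels more than a fraction $\max_k\pi_k+o_P(1)$ of the nodes correctly. This is proved at the end of Appendix A.4.

## 3. NUMERICAL ILLUSTRATIONS

Table 1 evaluates the bounds for $\theta=N^{-\gamma}$. The entries come from the formulas above, not from simulations.

*Table 1. The largest $L$ up to which $d$ projections count lies in the displayed interval $[r_H(d,m),r_W(d,m)]$.*

| Range of $\gamma$ | $m$ | $d=5$ | $d=10$ | $d=20$ |
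|---|---|---|---|---|
| $[1/3,1/2)$ | 2 | 4–6 | 9–11 | 19–21 |
| $[1/4,1/3)$ | 3 | 6–10 | 21–26 | 76–85 |
| $[1/5,1/4)$ | 4 | 11–21 | 66–91 | 433–506 |
| $[1/6,1/5)$ | 5 | 19–42 | 179–273 | 2049–2530 |
| Largest output of the eigenvalue ratio | | 4 | 9 | 19 |

The cell $(K,d)=(20,10)$ is empty in Table 2 of [16], since the eigenvalue ratio cannot return this value. We have $r_W(10,2)=11<20\le21=r_H(10,3)$. By Theorem 2.3(b), the exact condition for counting up to twenty with ten projections is $N\theta^3\to\infty$.

## 4. CONCLUSIONS

For a bounded number of communities and densities $N^{-\gamma}$ with $0<\gamma<1/2$, we have located the least projection dimension for estimating $K$ to within two. The gap of two remains open for consistency along all admissible sequences, and we do not have a closed formula for $r_G$ in general. Our results also do not cover growing $L$, densities of order $N^{-1/2}$ or below, or finite-sample performance.

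## APPENDIX A. PROOFS

### A.1 Proof of Proposition 2.1

Put $\Delta=N\theta\ge\sqrt N$. Given $X$, the $r$-th cumulant tensor of $Y_i$ is
$$\kappa_r=\Delta^{-r/2}\sum_{j\ne i}\kappa_r(a_{ij})\,x_j^{\otimes r},\qquad \kappa_r(a_{ij})=O(\theta).$$
The tensors $x_j^{\otimes2}-I$ and $x_j^{\otimes3}$ are centered. Hence, in every fixed $L^q$ norm and uniformly in $i$,
$$\kappa_1=\sqrt\theta\,\psi_i\mu_{C_i}+O(N^{-1/2}),\qquad \kappa_2=\sigma_i^2I+O(N^{-1/2}),\qquad \kappa_3=O(N^{-1/2}).$$
Also $\kappa_r=O(1/\Delta)=O(N^{-1/2})$ for each $r\ge4$. All these cumulants are bounded in $L^q$. Moments are polynomials in cumulants, so $E\{f(Y_i)\mid X\}$ differs from its Gaussian counterpart by $O(N^{-1/2})$ in $L^1$.

Let $F=N^{-1}\sum_if(Y_i)$. Changing $a_{ij}$ from 0 to 1 moves only $Y_i$ and $Y_j$, by $x_j/\sqrt\Delta$ and $x_i/\sqrt\Delta$. The rows have bounded moments with or without this edge. The change in $F$ therefore has second moment $O(N^{-2}\Delta^{-1})$. The Efron–Stein inequality gives
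$$E\operatorname{var}(F\mid X)\le\sum_{i<j}p_{ij}\,O(N^{-2}\Delta^{-1})=O(1/N).\qquad\square$$

### A.2 Proof of Proposition 2.2

Set
$$\Delta=np,\quad w=p(1-p),\quad \ell=\log n,\quad \eta=n^{-2},\quad \delta=c/10,\quad \tau=n^\delta\Delta^{-1/2}.$$
The positive constants $C,c'$ depend only on $c,d$ and may change between occurrences. We write $a\lesssim b$ if $a\le C\ell^Cb$, and $[s]=\operatorname{dist}(s,2\pi\mathbb Z)$. For a real or complex $n\times d$ matrix $t$ with rows $t_i$, let
$$s_{ij}(t)=t_i\cdot x_j+t_j\cdot x_i.$$

Let $W$ be a GOE matrix, with variance 1 off the diagonal and 2 on it. Put $\widetilde A=p\mathbf1\mathbf1^\top+\sqrt w\,W$, and let $\Xi$ be an independent $n\times d$ standard Gaussian matrix. Steps 1–4 prove that
$$d_{\rm TV}(AX+\eta\Xi,\ \widetilde AX+\eta\Xi)\to0.\tag{3}$$
Step 5 deduces the proposition.

In Steps 1–4 we fix $X$ satisfying
$$\max_i|x_i|\le\ell,\qquad X^\top X\succeq nI/2,\qquad \Big|\sum_ix_i^{\otimes3}\Big|\le\ell\sqrt n,$$
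$$\sup_{|\omega|\le n^{10}}\Big|\frac1n\sum_je^{\mathrm i\omega\cdot x_j}-e^{-|\omega|^2/2}\Big|\le\frac1{100}.\tag{4}$$
These conditions hold with probability tending to one. For (4), apply Hoeffding's inequality on an $n^{-1}$-net of polynomial size. All estimates below are uniform over such $X$.

For vectors $\omega$ and $d\times d$ matrices $S$ of norm at most $n^{10}$, we have
$$\frac1n\sum_j[\omega\cdot x_j]^2\ge c'(1\wedge|\omega|^2),\qquad \frac1n\sum_j(1\wedge|Sx_j|^2)\ge c'(1\wedge\|S\|^2).\tag{5}$$
For $|\omega|\ge1$, the first bound follows from (4) and $[s]^2\ge2(1-\cos s)$. For $0<|\omega|<1$, use $[ks]\le k[s]$ with $k=\lceil1/|\omega|\rceil$. For the second bound, take $\omega=S^\top e$, where $e$ is a unit vector with $|S^\top e|=\|S\|$.

**Step 1. A formula for the density ratio.** The Gaussian matrix $\widetilde AX+\eta\Xi$ has covariance $\Sigma$ given by
$$\langle t,\Sigma t\rangle=\frac w2\sum_{i,j}s_{ij}(t)^2+\eta^2\|t\|_F^2=w\operatorname{tr}\{t^\top tX^\top X+(X^\top t)^2\}+\eta^2\|t\|_F^2.$$
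Let $\mathcal K$ consist of the matrices with rows $\Omega x_i$, where $\Omega^\top=-\Omega$. Every $s_{ij}$ vanishes on $\mathcal K$, so $\Sigma$ preserves $\mathcal K$ and $\mathcal K^\perp$. For $t\in\mathcal K^\perp$, the matrix $X^\top t$ is symmetric. Hence $\Sigma\succeq(\Delta/4)I$ on $\mathcal K^\perp$.

Write $t^\circ$ for the projection of $t$ onto $\mathcal K^\perp$, and put $\mathcal B=\{t:\max_i|t_i^\circ|\le\tau\}$. If $t\sim N(0,\Sigma^{-1})$, then $t^\circ$ has covariance at most $(4/\Delta)I$. Thus $P(t\notin\mathcal B)\to0$.

For complex $\zeta$, with the pairing extended bilinearly, define
$$\Psi(\zeta)=Ee^{\langle\zeta,AX\rangle}\big/Ee^{\langle\zeta,\widetilde AX\rangle}.$$
This depends only on the $s_{ij}(\zeta)$, so $\Psi(\zeta)=\Psi(\zeta^\circ)$. Let $f$ and $\widetilde f$ be the densities of the two matrices in (3), given $X$. Apply Fourier inversion to $f(y)e^{\langle\lambda,y\rangle}$ and to $\widetilde f(y)e^{\langle\lambda,y\rangle}$ at the point $y=p\mathbf1\mathbf1^\top X+\Sigma\lambda$. The linear phase cancels, and we get
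$$f(y)/\widetilde f(y)=E_t\,\Psi(\lambda+\mathrm it),\qquad t\sim N(0,\Sigma^{-1}).\tag{6}$$
When $y$ has density $\widetilde f$, the matrix $\lambda$ also has law $N(0,\Sigma^{-1})$.

**Step 2. The central region.** We show that, for independent $\lambda,t\sim N(0,\Sigma^{-1})$,
$$E\big\{|\Psi(\lambda+\mathrm it)-1|\,;\ \lambda,t\in\mathcal B\big\}\to0.\tag{7}$$

Let $z_i$ be the nearest point to $\lambda_i^\circ+\mathrm it_i^\circ$ in the ball of radius $2\tau$ in $\mathbb C^d$. The law of $z$ is invariant under multiplication by $e^{\mathrm i\alpha}$. Hence $EF(z)=0$ whenever $F$ is holomorphic near the product of these balls and $F(0)=0$. Suppose also that $|\nabla_{z_i}F|\le b$ there for every $i$. Truncation is 1-Lipschitz, so Gaussian concentration bounds the sub-Gaussian norm:
$$\|F(z)\|_{\psi_2}\le Cb\sqrt{n/\Delta}.\tag{8}$$

On the product of balls, $s_{ij}=s_{ij}(z)$ is uniformly $o(1)$, and $\Psi=e^R$ with
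$$R=\sum_{i<j}\Big\{\log(1-p+pe^{s_{ij}})-ps_{ij}-\frac w2s_{ij}^2\Big\}-\sum_i\Big(\frac p2s_{ii}+\frac w4s_{ii}^2\Big).$$
Put $R_3=w(1-2p)\sum_{i,j}s_{ij}^3/12$. Taylor expansion gives $|\nabla_{z_i}(R-R_3)|\lesssim\Delta\tau^3+p$. By (8),
$$\|R-R_3\|_{\psi_2}\lesssim n^{1/2+3\delta}/\Delta+\sqrt p\le n^{3\delta-c}+n^{-c/2}.$$

The cubic term factorizes as
$$\sum_{i,j}s_{ij}^3=2\Big\langle\sum_iz_i^{\otimes3},\sum_jx_j^{\otimes3}\Big\rangle+6\Big\langle\sum_iz_i\otimes z_i\otimes x_i,\ \sum_jx_j\otimes x_j\otimes z_j\Big\rangle.$$
By (8), each entry of a factor of degree $k\ge1$ in $z$ has sub-Gaussian norm $\lesssim\sqrt n\,\tau^k$. The factor of degree zero is at most $\ell\sqrt n$. So $R_3$ has sub-exponential norm $\lesssim pn\tau^3=n^{3\delta}\Delta^{-1/2}$.

Both bounds decay as a power of $n$. Therefore $Ee^{|R(z)|}\to1$. Since $z=\lambda^\circ+\mathrm it^\circ$ when $\lambda,t\in\mathcal B$, this proves (7).

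**Step 3. The structure of large frequencies.** Put $\epsilon=\ell^2\Delta^{-1/2}$. Suppose that a real matrix $t$ satisfies
$$\|t\|_F\le\ell n^{5/2},\qquad n^{-2}\sum_{i,j}[s_{ij}(t)]^2\le\epsilon^2.\tag{9}$$
We claim that, for a constant $a=a(c,d)$, some antisymmetric $\Omega$ satisfies
$$\|\Omega\|\le\ell^an^2,\qquad \sum_j(1\wedge|t_j-\Omega x_j|^2)\le\ell^a/p.\tag{10}$$

For $\xi,\omega\in\mathbb R^d$, define
$$D(\xi,\omega)=\Big(\frac1n\sum_i[\xi\cdot t_i+\omega\cdot x_i]^2\Big)^{1/2}.$$
This function is even and subadditive, and $D(\xi,\omega)\le\ell n^2|\xi|+\ell|\omega|$. By (9) and Markov's inequality, the set
$$J=\{j:\ D(x_j,t_j)\le20\epsilon,\ |t_j|\le20\ell n^2\}$$
has at least $0.99n$ elements.

We first show that short signed sums of the $x_j$, $j\in J$, are dense in the unit ball. Let $U$ be a sum of $k_0=\lceil\ell^2\rceil$ independent differences $x_j-x_{j'}$, with $j,j'$ independent and uniform on $J$. Let $\chi(\omega)=|J|^{-1}\sum_{j\in J}e^{\mathrm i\omega\cdot x_j}$. For $|\xi|\le1$, the density of $U+n^{-6}g$ at $\xi$ equals
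$$(2\pi)^{-d}\int|\chi(\omega)|^{2k_0}e^{-n^{-12}|\omega|^2/2}\cos(\omega\cdot\xi)\,d\omega.$$
The integrand is nonnegative for $|\omega|\le1$, and it is at least $1/2$ for $|\omega|\le\ell^{-3}$. For $1\le|\omega|\le n^{10}$, (4) gives $|\chi|\le2/3$. This region and the Gaussian tail beyond it contribute less than any power of $1/n$. So the density is at least $c'\ell^{-3d}$. Some value of $U$ must then lie within $n^{-5}$ of $\xi$, since otherwise the density would be at most $n^{6d}e^{-n^2/2}$.

Let $\omega(\xi)$ be the corresponding signed sum of the $t_j$. By subadditivity,
$$|\omega(\xi)|\lesssim n^2,\qquad D(\xi,\omega(\xi))\lesssim\epsilon\qquad(|\xi|\le1).$$
It follows that $D(0,\omega(\xi)-2\omega(\xi/2))\lesssim\epsilon$. By (5), $|\omega(\xi)-2\omega(\xi/2)|\lesssim\epsilon$.

Define a linear map by $\Lambda e_b=\omega(e_b)$ on the standard basis, so that $\|\Lambda\|\lesssim n^2$. Summing a geometric series gives $|\omega(2^{-k}e_b)-2^{-k}\Lambda e_b|\lesssim\epsilon$, uniformly in $k$. Hence $D(2^{-k}e_b,2^{-k}\Lambda e_b)\lesssim\epsilon$. Every $\xi\in[0,1]^d$ is a sum of $O(\ell)$ such dyadic vectors and a remainder of norm at most $n^{-5}$. Thus $D(\xi,\Lambda\xi)\lesssim\epsilon$ on the cube.

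Put $u_i=t_i+\Lambda^\top x_i$. Then $D(\xi,\Lambda\xi)^2=n^{-1}\sum_i[\xi\cdot u_i]^2$. Integrating over the cube and using $\int_{[0,1]^d}[\xi\cdot u]^2d\xi\ge c'(1\wedge|u|^2)$, we obtain
$$n^{-1}\sum_i(1\wedge|u_i|^2)\lesssim\epsilon^2.$$

Finally, let $S=\Lambda+\Lambda^\top$. Since $s_{ij}(t)=u_i\cdot x_j+u_j\cdot x_i-x_i^\top Sx_j$, we have $n^{-2}\sum_{i,j}[x_i^\top Sx_j]^2\lesssim\epsilon^2$. Applying the two bounds in (5) in turn gives $\|S\|\lesssim\epsilon$. For $\Omega=(\Lambda-\Lambda^\top)/2$, we have $t_i-\Omega x_i=u_i-Sx_i/2$. This proves (10).

**Step 4. The remaining region.** Fix $\lambda\in\mathcal B$. Let $\nu_\lambda$ be the probability measure with density proportional to $|\Psi(\lambda+\mathrm it)|e^{-\langle t,\Sigma t\rangle/2}$. We show that
$$\sup_{\lambda\in\mathcal B}\nu_\lambda(\mathcal B^c)\to0.\tag{11}$$

The density is proportional to $e^{-\mathcal H(t)}$, where
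$$\mathcal H(t)=\sum_{i<j}\mathcal H_{ij}+\frac{\eta^2}2\|t\|_F^2,\qquad \mathcal H_{ij}=-\frac12\log\big\{1-2q_{ij}(1-q_{ij})(1-\cos s_{ij}(t))\big\}.$$
Here $q_{ij}=pe^{s_{ij}(\lambda)}/(1-p+pe^{s_{ij}(\lambda)})=p\{1+o(1)\}$. Therefore
$$c'p[s_{ij}(t)]^2\le\mathcal H_{ij}\le Cp[s_{ij}(t)]^2.$$

Integration over $[-1/n,1/n]^{nd}$ gives $\int e^{-\mathcal H}\ge n^{-Cn}$. The quadratic term gives $\int e^{-\mathcal H/2}\le n^{Cn}$. Hence
$$\nu_\lambda(\mathcal H>n\ell^2/2)\le n^{Cn}e^{-n\ell^2/4}\to0.$$
Outside this event (9) holds, so some $\Omega$ satisfies (10). This controls most rows of $t$, and it remains to control all of them.

Let $\mathcal E_i$ be the event that some antisymmetric matrix satisfies (10) with the term $j=i$ omitted. This event depends only on $t_{-i}=(t_j)_{j\ne i}$. On it, choose such a matrix $\Omega_i$ as a measurable function of $t_{-i}$.

Condition on $t_{-i}\in\mathcal E_i$, and write $u=t_i-\Omega_ix_i$ and $u_j=t_j-\Omega_ix_j$. Then
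$$s_{ij}(t)=u\cdot x_j+u_j\cdot x_i,\qquad p\sum_{j\ne i}[u_j\cdot x_i]^2\lesssim1,\qquad \eta|\Omega_ix_i|\lesssim1.$$
The conditional density of $u$ is proportional to $e^{-\mathcal H_i(u)}$, where $\mathcal H_i=\sum_{j\ne i}\mathcal H_{ij}+\eta^2|t_i|^2/2$. By the last display and (5),
$$\begin{aligned}
\mathcal H_i(u)&\le\ell^C&&\text{if }|u|\le\Delta^{-1/2},\\
\mathcal H_i(u)&\ge c'\Delta(1\wedge|u|^2)-\ell^C&&\text{if }|u|\le n^{10},\\
\mathcal H_i(u)&\ge\eta^2|u|^2/8&&\text{if }|u|>n^{10}.
\end{aligned}$$
Put $\tau_1=n^{\delta/2}\Delta^{-1/2}$. These bounds show that $|u|>\tau_1$ has conditional probability at most $\exp(\ell^C-c'n^\delta)$.

By a union bound, with probability tending to one, (10) holds and $|t_i-\Omega_ix_i|\le\tau_1$ for every $i$. Both $\Omega$ and $\Omega_i$ satisfy (10) with the term $j=i$ omitted, so (5) gives $\|\Omega-\Omega_i\|\lesssim\Delta^{-1/2}$. Hence $\max_i|t_i-\Omega x_i|\le2\tau_1$.

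The projection onto $\mathcal K$ of the matrix with rows $t_i-\Omega x_i$ has rows $\Omega'x_i$, where $n\|\Omega'\|^2/2\le4n\tau_1^2$. Consequently $\max_i|t_i^\circ|\le(2+3\ell)\tau_1\le\tau$. This proves (11).

By (7) and (11),
$$E\{|\Psi|;\ \lambda\in\mathcal B,\ t\notin\mathcal B\}=o(1)\,E\{|\Psi|;\ \lambda,t\in\mathcal B\}=o(1).$$
Together with (6) and (7), this gives $f/\widetilde f\to1$ in probability under $\widetilde f$. Hence (3) holds.

**Step 5. Removing the noise and integrating out $X$.** Basak and Rudelson [6, Theorem 1.7] prove that, if $np\ge\log(1/p)$, then for every $\varepsilon>0$,
$$P\Big\{s_{\min}(A)\le c'\varepsilon\, e^{-C\frac{\log(1/p)}{\log(np)}}\sqrt{p/n},\ A\text{ has no zero row}\Big\}\le\varepsilon^{1/5}+C(np)^{-1/4},$$
with absolute constants. In our range, this implies $P\{s_{\min}(A)\ge1/n\}\to1$.

Given such an $A$, the columns of $AX$ and of $AX+\eta\Xi$ have laws $N(0,A^2)$ and $N(0,A^2+\eta^2I)$. The ratios of corresponding eigenvalues lie in $[1,1+n^{-2}]$. Thus $d_{\rm TV}(AX,AX+\eta\Xi)\to0$. By (3), it suffices to prove the proposition for
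$$V=\frac{\widetilde AX+\eta\Xi}{\sqrt{nw}}=\beta ee^\top X+\frac{WX}{\sqrt n}+\eta_1\Xi,$$
where $e=\mathbf1/\sqrt n$, $\beta^2=np/(1-p)$ and $\eta_1=\eta/\sqrt{nw}$.

The law of $V$ and the comparison law are both invariant under orthogonal maps fixing $e$. Each is therefore recovered, through the same Markov kernel, from the law of
$$y=V^\top e/\beta,\qquad S=\{V^\top(I-ee^\top)V-nI\}/\sqrt n.$$
In fixed dimension, a centered and normalized Wishart matrix converges in total variation to a GOE matrix [9, Theorem 7]. So, under the comparison law, $(y,S)$ converges in total variation to $(g,W_0)$, where $W_0$ is an independent $d\times d$ GOE matrix.

Now consider $V$. Given $W$, the vector $y$ is centered Gaussian with covariance $\{1+o_P(1)\}I$. Hence $y$ converges to $g$ in total variation.

Let $\Pi$ project onto the span of $e$ and the columns of $X$. Given $X$, the matrices $\Pi V$ and $(I-\Pi)V$ are independent. The matrix $V^\top(I-\Pi)V$ is Wishart with $n-d-1$ degrees of freedom and scale
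$$X^\top X/n+\eta_1^2I=I+U/\sqrt n,\qquad U=O_P(1).$$
Also $(\Pi-ee^\top)V=O_P(1)$. Conditioning on $(X,\Pi V)$ shows that $(y,S)$ is within $o(1)$ in total variation of $(y,U+W_0)$, with $W_0$ independent of $(y,U)$. Bounded shifts of a nondegenerate Gaussian law preserve contiguity in both directions, and $U$ is tight. Thus $(y,U+W_0)$ is mutually contiguous with $(y,W_0)$, and hence with $(g,W_0)$. $\square$

### A.3 Proof of Theorem 2.1

We use a form of the classical fact that secant varieties grow strictly until they fill the space.

**Lemma A.1.** *Let $\mathcal S_1\subset\mathcal S_2\subset\cdots$ be subsets of a Euclidean space, one of which has an interior point. Suppose that $\mathcal S_{k+1}=\bigcup_{F\in\mathcal F}F(\mathcal S_k)$ for a fixed family $\mathcal F$ of affine maps. If $\mathcal S_k$ lies in a proper algebraic set, then some polynomial vanishes on $\mathcal S_k$ but not on $\mathcal S_{k+1}$.*

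*Proof.* Otherwise the Zariski closure $\mathcal V$ of $\mathcal S_k$ contains $\mathcal S_{k+1}$. Then $F(\mathcal V)\subset\mathcal V$ for every $F\in\mathcal F$, so $\mathcal V$ contains every $\mathcal S_j$. But a proper algebraic set has no interior point. $\square$

The sets in Algorithm 1 are cones, and they satisfy these hypotheses with $\mathcal F$ the translations by $h(\xi)$. Indeed, the vectors $h(\xi)$ span $\mathbb R^M$, so $\mathcal S_M$ has an interior point.

The set $\mathcal S_{L-1}$ lies in a proper algebraic set. For $m\ge3$, this holds because it is a polynomial image of a space of dimension $(L-1)d<M$. For $m=2$, it consists of traceless parts of symmetric matrices of rank at most $d-2$. These have a repeated eigenvalue, so their discriminant vanishes.

Put $\xi_k=(N^{-1}\sum_{C_i=k}\psi_i^m)^{1/m}\mu_k$ and $T=\sum_kh(\xi_k)\in\mathcal S_K$. The centered Gaussian vector $(\mu_k)$ has covariance $\theta^{-2}B\Gamma B\otimes I_d$, where $\Gamma$ is diagonal with entries $N^{-1}\sum_{C_j=l}\psi_j^2$. By (C1) and (C2), its eigenvalues are bounded away from zero and infinity. Hence the densities of $(\mu_k)$ and $(\xi_k)$ are bounded by a constant times a fixed Gaussian density.

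For $K\ge2$, Lemma A.1 gives $\operatorname{dist}(T,\mathcal S_{K-1})>0$ for almost every $(\xi_k)$. By the density bound, this distance is bounded away from zero in probability.

Next, Proposition 2.1 gives
$$\widehat\theta/\theta=\frac1{Nd}\sum_i\big(\theta\psi_i^2|\mu_{C_i}|^2+d\sigma_i^2\big)+o_P(1).$$
This ratio is bounded away from zero and infinity in probability. For the lower bound, use the second term when $\theta\le c_0^3/2$, and the first term otherwise. By (1) and Proposition 2.1,
$$\widehat T=(\theta/\widehat\theta)^m\,T+O_P\{(N\theta^m)^{-1/2}\}.$$
The tolerance in Algorithm 1 tends to zero in probability, and it does so more slowly than this error. With probability tending to one, the algorithm therefore accepts $K$ and rejects every smaller value. $\square$

### A.4 Proof of Theorem 2.2

**Part (a).** Let $H_\alpha(y)=G_\alpha(y,-1)$ be the Hermite polynomials. The generating function gives
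$$E_g\,H_\alpha\big(\sqrt\theta\,\mu+\sqrt{1+\theta v}\,g\big)=\theta^{|\alpha|/2}G_\alpha(\mu,v).\tag{12}$$
Put $\widehat T_\alpha=\theta^{-|\alpha|/2}N^{-1}\sum_iH_\alpha(Y_i)$ for $1\le|\alpha|\le m$. Let $\mathcal S_k$ now denote the image of $\Phi_k$. Take $\widehat K$ to be the least $k$ with $\operatorname{dist}(\widehat T,\mathcal S_k)\le(N\theta^m)^{-1/4}$.

Along a sequence with profile $(\pi,v)$, Proposition 2.1 and (12) give
$$\widehat T=\Phi_K(\pi_N,v_N,\mu)+O_P\{(N\theta^m)^{-1/2}\},\qquad(\pi_N,v_N)\to(\pi,v).$$
Thus $P(\widehat K\le K)\to1$.

Suppose that $2\le K\le r_G(d,m)$. By the Jacobian criterion, the coordinates of $\Phi_{K-1}$ are algebraically dependent. Lemma A.1 applies with the maps $x\mapsto(1-a)x+ax'$, where $0<a<1$ and $x'\in\mathcal S_1$. Its interior condition holds because $G_\alpha(\mu,0)=\mu^\alpha$, so $\mathcal S_1$ spans the space affinely.

Hence, for almost every $(\pi,v)$, the point $\Phi_K(\pi,v,\mu)$ lies outside the closure of $\mathcal S_{K-1}$ for almost every $\mu$. The density bound for $\mu$ in Appendix A.3 now gives $P(\widehat K<K)\to0$.

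**Part (b).** Suppose that such a rule exists. We first transfer its consistency to Gaussian mixtures.

Fix a profile $(\pi,v)$. Take $B$ diagonal, with $b_{kk}=p_k$ the smaller root of
$$\pi_kp_k(1-p_k)=\theta(1+\theta v_k).$$
Consider any sequence of label vectors $\mathcal C$ with $N_k=\pi_kN+O(\sqrt N)$. It is admissible, and it has profile $(\pi,v)$ because $N^{-1/2}=o(\theta)$. Let $P^{\mathcal C}$ be the law of $Y$. Let $Q^{\mathcal C}$ be the law of the rows
$$\sqrt\theta\,\mu_{C_i}+\sqrt{1+\theta v_{C_i}}\;g_i,\qquad \mu_k\sim N(0,I/\pi_k),$$
where all the $\mu_k$ and $g_i$ are independent.

The blocks of $Y$ are independent, and Proposition 2.2 applies to each. Compare the resulting Gaussian covariance in block $k$ with that under $Q^{\mathcal C}$. The eigenvalue ratios are $1+O(N^{-1/2})$ in $(N_k-1)d$ directions, and $1+o(1)$ in the other $d$. The chi-square divergences in both directions are therefore bounded. So $P^{\mathcal C}$ and $Q^{\mathcal C}$ are mutually contiguous.

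If the rule is consistent at $(\pi,v)$, its error under $Q^{\mathcal C}$ tends to zero for every such label sequence. By choosing worst sequences, the convergence is uniform over $\max_k|N_k-\pi_kN|\le a\sqrt N$, for each fixed $a$. The error thus tends to zero when the labels are drawn independently from $\pi$. Given $\vartheta=(\pi,v,\mu)$, the rows are then independent with density
$$q_\vartheta=\sum_k\pi_k\,N\big(\sqrt\theta\,\mu_k,\ (1+\theta v_k)I\big).$$
Let $e_N(\vartheta)$ be the error probability under $q_\vartheta^{\otimes N}$. The density of $\mu$ is positive and continuous, so bounded convergence gives
$$\int_{\mathcal U}e_N(\vartheta)\,d\vartheta\to0\quad\text{for every compact parameter set }\mathcal U.\tag{13}$$
This holds for both $K$ and $K+1$ components.

Splitting a component into two identical components preserves the moment vector and the surjectivity of the derivative. As $K\ge r_G(d,m)$, the derivative of $\Phi_K$ is surjective somewhere, and hence on a dense set. Choose such a point with every $v_k>0$, and split one of its components. Then $\Phi_K$ and $\Phi_{K+1}$ are submersions at two points with the same image.

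In local coordinates, a submersion is a coordinate projection. Draw a common image uniformly from a small ball, and draw the remaining coordinates uniformly from small balls. This produces random parameters $\vartheta$ and $\vartheta'$ with
$$\Phi_K(\vartheta)=\Phi_{K+1}(\vartheta').$$
Each has a bounded density that does not depend on $N$, with compact support on which all $v_k$ are positive.

Let $\varphi$ be the $N(0,I_d)$ density, and put $M_\alpha=\sum_k\pi_kG_\alpha(\mu_k,v_k)$. By (12) and Parseval's identity,
$$\int q_\vartheta^2/\varphi=\sum_\alpha\theta^{|\alpha|}M_\alpha^2/\alpha!.$$
At a small fixed value $\theta=\theta_0$, this integral is bounded uniformly on the two supports. The coefficients for $\vartheta$ and $\vartheta'$ agree up to order $m$. For $\theta\le\theta_0$, it follows that
$$\int(q_\vartheta-q_{\vartheta'})^2/\varphi\le C(\theta/\theta_0)^{m+1}.$$
Completing the square shows that the $k$-th component density is at least $(1+\theta v_k)^{-d/2}e^{-|\mu_k|^2/(2v_k)}\varphi$. Hence $\mathrm{KL}(q_\vartheta\|q_{\vartheta'})\le\chi^2(q_\vartheta\|q_{\vartheta'})\le C\theta^{m+1}$. The Bretagnolle–Huber inequality gives
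$$e_N(\vartheta)+e_N(\vartheta')\ge\tfrac12\exp(-CN\theta^{m+1}).$$
The right side is bounded away from zero. Taking expectations contradicts (13). $\square$

**The claim about clustering.** In the Gaussian model, the labels are independent given $(\mu,Y)$. As $\theta\to0$, the average distance between their posterior laws and $\pi$ tends to zero in probability. By Chebyshev's inequality, any rule labels at most a fraction $\max_k\pi_k+o_P(1)$ correctly, under each of the $K!$ relabelings.

Suppose that exceeding $\max_k\pi_k$ by a fixed amount had probability bounded away from zero, along a subsequence, in the network model. We could then choose label vectors with $N_k=\pi_kN+O(\sqrt N)$ for which this event has probability bounded away from zero under $P^{\mathcal C}$ but vanishing under $Q^{\mathcal C}$. This contradicts contiguity. $\square$

### A.5 Proof of Theorem 2.3

We first prove (2). The map $\Phi_K$ has $K(d+2)-1$ parameters and $\binom{d+m}{m}-1$ coordinates. This gives the first inequality.

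At $v=0$, a linear functional annihilating the derivative of $\Phi_K$ corresponds to a polynomial $f$ of degree at most $m$ with no constant term. It satisfies $\nabla f(\mu_k)=0$ for all $k$, and $f(\mu_1)=\dots=f(\mu_K)$. For $K=r_W(d,m)$ and general points, $f-f(\mu_1)$ must vanish identically. Hence $f=0$, which gives the second inequality.

The third inequality is an equality for $m=2$. For $m\ge3$, the dimension of the harmonic space in $d+2$ variables is
$$\binom{d+m+1}{m}-\binom{d+m-1}{m-2}=\binom{d+m}{m}\Big(1+\frac m{d+m}\Big)\ge\binom{d+m}{m}\frac{d+2}{d+1}.$$
This settles the nonexceptional cases. In the four exceptional cases, $r_W(d,m)=6,10,15,8$, while $r_H(d+2,m)=7,11,18,9$. This proves (2).

For part (a), we have $L\le r_W(d_0,m)\le r_H(d_0+2,m)$. Theorem 2.1 therefore gives $d^*\le d_0+2$. If $d<d_0$, then $r_G(d,m)\le r_W(d,m)\le L-1$. Theorem 2.2(b), with $K=L-1$, shows that $d$ projections do not count up to $L$.

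For part (b), sufficiency is Theorem 2.1. If $N\theta^m\not\to\infty$, pass to a subsequence on which it is bounded. The proof of Theorem 2.2(b) applies along this subsequence, with $m-1$ in place of $m$ and $K=L-1\ge r_G(d,m-1)$. So every rule fails along some admissible subsequence. Filling in the remaining values of $N$ with balanced labels and $B=\theta I$ gives an admissible sequence on which the rule is inconsistent. $\square$
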